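# Quantizing a Gaussian Source to $2d$ Cluster Centers: An Exact Solution in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal placement of $2d$ cluster centers for a $d$-dimensional standard Gaussian source. The distortion is the $r$th power of the distance, with $0<r\le2$, which covers both $k$-means and $k$-medians. No symmetry or norm constraint is imposed on the centers. We prove that, once $d$ exceeds an absolute constant, the optimal codebook is a centered regular cross-polytope, and that it is unique up to rotation. The minimum squared error is exactly $d-(\mathrm E\max_j|X_j|)^2$. This also solves, for $2d$ centers and squared error, the problem of quantizing any number of noisy Gaussian observations to a common center. The main tool is a lower bound on the Gaussian measure of an intersection of $2d$ half-spaces at unequal distances from the origin.

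## 1 Introduction

### 1.1 Clustering with Finitely Many Centers

For a random vector $X\in\mathbb R^d$ and a codebook $U=(u_1,\dots,u_n)$, the average distortion is
$$\delta_r(U)=\mathrm E\min_i\|X-u_i\|^r.\tag1$$
High-resolution theory describes its minimum as $n\to\infty$ with $d$ fixed [1, 2]. Koyuncu [3] extended this theory to several sources that share one center, and turned to asymptotics because exact minimization appears hopeless for general $n$.

Exact solutions are indeed scarce, even when $X$ is standard Gaussian. They are known for $d=1$ [4] and for $n=2$ [5]. Gou and Long [6] recently settled $n=3$ by a computer-assisted proof, and showed that their bound does not settle four points in the plane. Tarpey [7] conjectured that the regular simplex is optimal for $n=d+1$. Among codebooks whose points have equal norms, this follows from the work of Mulgund [8, 9]; see also [10]. We know of no earlier exact solution of the unrestricted problem with $d\ge2$ and $n>d+1$, the range in which the dimension limits the possible shapes of the codebook.

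### 1.2 Problem Statement

From now on, $X$ is standard Gaussian in $\mathbb R^d$, $d\ge2$, and $n=2d$. Let
$$U_R=(\pm Re_1,\dots,\pm Re_d).$$
We show that there is an absolute constant $d_0$ such that, for $d\ge d_0$ and $0<r\le2$, the minimizers of (1) are exactly the rotations of $U_R$ for one radius $R$. For $r=2$, this radius is $\mathrm E\max_j|X_j|$. We do not compute $d_0$, and the unrestricted problem in small dimensions remains open.

The central difficulty is that the centers may have different norms. The level sets of the resulting objective are polyhedra whose facets lie at unequal distances from the origin, and the cross-polytope does not win at every level. We therefore bound the measure of each level set with an error that is quadratic in the spread of these distances. We then show that the gain at typical levels outweighs the loss at all other levels.

### 1.3 Application Scenarios

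In the setting of [3], one has observations $X^{(1)},\dots,X^{(L)}$ with weights $\lambda_\ell>0$. Put $c_1=\sum_\ell\lambda_\ell$ and $\bar X=c_1^{-1}\sum_\ell\lambda_\ell X^{(\ell)}$. As shown there,
$$\mathrm E\min_i\sum_\ell\lambda_\ell\|u_i-X^{(\ell)}\|^2=c_2+c_1\mathrm E\min_i\|u_i-\bar X\|^2,\tag2$$
where $c_2$ does not depend on $U$. Our result gives the exact optimum of (2) whenever $\bar X$ is an isotropic Gaussian.

In source coding, $U_R$ is the permutation code [11] that records the position and sign of the coordinate of largest magnitude. In high dimensions, no quantizer of the same dimension and rate improves on this simple rule.

### 1.4 Organization of the Paper

Section 2 fixes notation. Section 3 proves the bound for polyhedra. Sections 4 and 5 treat $r=2$ and $r<2$, respectively, and Section 6 concludes.

## 2 Preliminaries

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$. For $t>0$, define
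$$P(t)=2\Phi(t)-1,\qquad m(t)=\frac{\phi(t)}{P(t)},\qquad\sigma^2(t)=1-2tm(t),\qquad Q(t)=P(t)^d.$$
With $Q=0$ on $(-\infty,0]$, $Q$ is the distribution function of $M=\max_j|X_j|$. We have $Q'=nmQ$ and $m'=-m(t+2m)$.

The number $\sigma^2(t)$ is the variance of a standard normal variable $W$ conditioned on $[-t,t]$. Integration by parts gives $t^2-3\sigma^2=\mathrm E[W^2(t^2-W^2)]\in[0,t^2\sigma^2]$. Hence
$$3/t^2\le1/\sigma^2\le1+3/t^2.\tag3$$

The letter $C$ denotes absolute constants that may change from line to line. We write $\operatorname{av}$ for the average over $i=1,\dots,n$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$.

Put $\Lambda=\sqrt{2\log n}$. For fixed $\eta>0$ and large $d$,
$$Q(\Lambda-\eta)\le e^{-n\bar\Phi(\Lambda-\eta)}\le\exp(-e^{\eta\Lambda/2}),\qquad Q'(t)\le n\phi(t)\le e^{-\Lambda(t-\Lambda)}.\tag4$$
Thus $Q(\Lambda-\eta)$ is negligible, and $\mathrm EM=\Lambda+o(1)$.

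We use two classical theorems.

- Marginals of log-concave functions are log-concave (Prékopa [12]).
- A probability density $e^{-h}$ on an interval with $h''\ge k>0$ has variance at most $1/k$ (Brascamp and Lieb [13]).

## 3 Gaussian Measure of an Intersection of $2d$ Half-Spaces

For unit vectors $v_1,\dots,v_n$ and thresholds $\tau_1,\dots,\tau_n$, let
$$K(v,\tau)=\{x:\langle x,v_i\rangle\le\tau_i\text{ for all }i\}.$$
If the constraints pair up into symmetric slabs, Šidák's inequality [14] gives $\gamma(K)\ge\prod_iP(\tau_i)^{1/2}$. We need a substitute that assumes no pairing.

We begin with a one-dimensional inequality. Its first step, a reduction to truncated exponentials, is a standard device for log-concave functions; compare [15].

**Lemma 1.** *Let $t>0$. Let $\psi$ be bounded and log-concave on $(-\infty,t]$, and left-continuous and positive at $t$. Let $Y$ have density proportional to $\phi\psi$, and let $\mu$ be the value of this density at $t$. Then*
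$$\mu\,\mathrm E[Y(Y+t)]\ge\sigma^2(t)\,(2\mu-m(t)).\tag5$$
*Equality holds only if $\psi$ is almost everywhere a multiple of $\mathbf 1_{[-t,t]}$.*

*Proof.* Normalize $\psi(t)=1$. Put
$$d\nu=\frac{\phi(y)\,dy}{P(t)},\qquad Z=\int\psi\,d\nu=\frac m\mu,\qquad p(y)=\frac{y(y+t)}{\sigma^2}.$$
Then (5) is equivalent to
$$G(\psi):=\int p\psi\,d\nu+(Z-1)^2\ge1.$$
For $s\in\mathbb R$ and $-t<a\le\infty$, let $\psi_{s,a}(y)=e^{s(t-y)}\mathbf 1_{[-a,t]}(y)$, and write $G(s,a)=G(\psi_{s,a})$.

*Step 1: reduction to $\psi_{s,a}$.* Choose $s_0$ with $\int\psi_{s_0,\infty}\,d\nu=Z$. For each $s\ge s_0$, there is a unique $a=a(s)$ with $\int\psi_{s,a}\,d\nu=Z$. By log-concavity, there is also a $b=b(s)$ such that $\psi(y)\ge e^{s(t-y)}$ on $(b,t]$ and $\psi(y)\le e^{s(t-y)}$ on $(-\infty,b)$.

Consequently, either $\psi=\psi_{s_0,\infty}$ almost everywhere, or $\psi_{s_0,\infty}\,d\nu$ has a smaller first moment than $\psi\,d\nu$. As $s\to\infty$, the mass of $\psi_{s,a(s)}\,d\nu$ concentrates at $t$. In the second case, therefore, some $s>s_0$ matches both the mass and the first moment. With $b$ replaced by $\max(b,-a)$, we get
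$$G(\psi)-G(s,a)=\sigma^{-2}\int(y+a)(y-b)(\psi-\psi_{s,a})\,d\nu.$$
The integrand is nonnegative, and the integral vanishes only if $\psi=\psi_{s,a}$ almost everywhere. Since $G(0,t)=1$, it remains to show that $G(s,a)>1$ for $(s,a)\ne(0,t)$.

*Step 2: the case $s\le0$.* Suppose first that $a\le0$. Both $p$ and $\psi_{s,a}$ are nondecreasing on $[0,t]$, and $p(y)\ge2y^2/\sigma^2$ there. Chebyshev's association inequality gives $\int p\psi_{s,a}\,d\nu\ge2Z$, so $G\ge1+Z^2>1$.

If $0<a<t$, then $G(s,a)>G(s,t)$. Indeed, we remove mass where $p\le0$, and $Z\le1$ decreases.

Now let $a\ge t$. Put $x=-st\ge0$, $\theta=e^{-x}$, and
$$q=\int\psi_{s,t}\,d\nu=\theta\,\mathrm E\cosh(xW/t)\in[\theta,1].$$
Concavity of $\tanh$ on $[0,\infty)$ gives $ty\tanh(xy/t)\ge y^2\tanh x$ for $|y|\le t$. Using Chebyshev's inequality again,
$$\int p\psi_{s,t}\,d\nu\ge\frac{\theta(1+\tanh x)}{\sigma^2}\,\mathrm E[W^2\cosh(xW/t)]\ge q(1+\tanh x).$$
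Let $z$ be the mass of $\psi_{s,a}\,d\nu$ to the left of $-t$. There the density is at most $m\theta^2$, and $p(y)\ge t|y+t|/\sigma^2$. This mass therefore contributes at least $tz^2/(2m\theta^2\sigma^2)$ to $\int p\psi_{s,a}\,d\nu$. By (3) and $2tm\le1$, the contribution is at least $3z^2/\theta^2$. Minimizing over $z$ in the second inequality below,
$$\begin{aligned}G-1&\ge q(1+\tanh x)+\frac{3z^2}{\theta^2}+(1-q-z)^2-1\\&\ge q\left[\tanh x-(1-q)-\frac{\theta^2(1-q)^2}{(3+\theta^2)q}\right].\end{aligned}$$
The bracket increases with $q\in[\theta,1]$. At $q=\theta$, it equals
$$\theta(1-\theta)^2\left(\frac1{1+\theta^2}-\frac1{3+\theta^2}\right),$$
which is positive for $s<0$. For $s=0$, the first inequality gives $G\ge1+4z^2$.

*Step 3: the case $s>0$.* Suppose that $G(s,a)\le1$ for some $s>0$. For $a\ge t$ we have $Z>1$ and $\partial_aG>0$, so we may assume $a\le t$.

The set $\{s\ge0,\ -t<a\le t,\ G\le1\}$ is compact. Indeed, $Z$ is bounded on it because $p$ is bounded below. Also $a\ge-t/2$ on it, because $p>2$ on $[t/2,t]$ by (3). These two facts bound $s$.

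By Step 2, $G$ has a minimizer on this set with $s>0$. It has $a<t$, so both partial derivatives vanish there. Let $c=(t-a)/2>0$ and $h=t-c$ be the midpoint and half-length of $[-a,t]$. The two equations are
$$Z=1+\frac{ac}{\sigma^2},\qquad\int(t-y)(y+a)(y+2c)\,\psi_{s,a}\,d\nu=0.\tag6$$

The second equation says that the density proportional to $(h^2-w^2)e^{-w^2/2-\lambda w}$ on $[-h,h]$ has mean $-3c$ when $\lambda=s+c$. In particular, $3c<h$. This mean is zero at $\lambda=0$, and its derivative in $\lambda$ is minus the variance. By the Brascamp–Lieb bound, the variance is at most $(1+2/h^2)^{-1}$. Hence $s\ge c(2+6/h^2)$.

Since $P$ is concave,
$$Z\ge e^{sh-c^2/2}\,\frac{P(h)}{P(t)}\ge e^{sh-c^2/2}\,\frac ht.$$
It follows that $\log Z\ge c(2h+5/h-c/2)>c(h+3/h)$. On the other hand, (6), (3) and $a<h<t$ give $\log Z\le ac/\sigma^2\le c(h+3/h)$. This is a contradiction. ∎

We next bound the threshold derivatives of $\gamma(K)$ at a minimizing choice of directions, and then integrate. Mulgund [9] used this strategy for the simplex. His derivative estimate relies on an unconstrained Gram matrix. Ours comes from Lemma 1, and the dimension enters through Welch's trace inequality [16].

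**Lemma 2.** *Fix $\tau\in(0,\infty)^n$, and let $v$ minimize $\gamma(K(v,\tau))$. Then $\log\gamma(K(v,\cdot))$ is differentiable at $\tau$. With $m_i=m(\tau_i)$, its partial derivatives $\mu_i$ satisfy*
$$\sum_i(\mu_i-m_i)\Big(\frac1{\tau_i}+4(b-m_i)\Big)\le2\sum_i(m_i-b)^2\qquad\text{for all }b\in\mathbb R.\tag7$$

*Proof.* Let $S_i=K\cap\{\langle x,v_i\rangle=\tau_i\}$. If $S_i$ has positive area, it contains points of norm greater than $\tau_i$. Its constraint is then not repeated, since a second copy could be rotated to cut off part of $K$. The usual first variation formula therefore applies:
$$d\gamma(K)=\sum_i\int_{S_i}(d\tau_i-\langle x,dv_i\rangle)\,d\gamma^+,$$
where $\gamma^+$ is surface area weighted by the Gaussian density. Thus $\mu_i=\gamma^+(S_i)/\gamma(K)$, and minimality gives $\int_{S_i}x\,d\gamma^+=\gamma^+(S_i)\tau_iv_i$.

Let $Y$ have law $\gamma$ conditioned on $K$, and put $Y_i=\langle Y,v_i\rangle$. The divergence theorem gives
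$$\mathrm EY=-\sum_j\mu_jv_j,\qquad\mathrm EYY^T=I-\sum_j\mu_j\tau_jv_jv_j^T.$$
The first identity gives $\sum_i\mu_i\mathrm EY_i=-\|\mathrm EY\|^2\le0$. The second, together with $\tau_i/\tau_j+\tau_j/\tau_i\ge2$, gives
$$\sum_i\frac{\mu_i}{\tau_i}(1-\mathrm EY_i^2)=\sum_{i,j}\mu_i\mu_j\frac{\tau_j}{\tau_i}\langle v_i,v_j\rangle^2\ge\operatorname{tr}\Big[\Big(\sum_i\mu_iv_iv_i^T\Big)^2\Big]\ge\frac1d\Big(\sum_i\mu_i\Big)^2.\tag8$$
Because $n=2d$, the last expression is at least $\sum_i(4b\mu_i-2b^2)$.

If $\mu_i>0$, Prékopa's theorem shows that Lemma 1 applies to $Y_i$, with $t=\tau_i$ and $\mu=\mu_i$. If $\mu_i=0$, inequality (5) holds trivially and strictly. Divide (5) by $\tau_i$ and sum over $i$ to obtain
$$\sum_i\Big(\frac1{\tau_i}-2m_i\Big)(2\mu_i-m_i)\le\sum_i\Big(\frac{\mu_i}{\tau_i}-4b\mu_i+2b^2\Big).$$
This rearranges to (7). ∎

The coefficients in (7) tell us how fast to move each threshold.

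**Lemma 3.** *There is an absolute constant $A$ with the following property. Let $t>0$, $\omega=1+1/t$, and $\tau_i=t+\epsilon_i$ with $|\epsilon_i|\le(A\omega^A)^{-1}$. Then, for all unit vectors $v_i$,*
$$\log\gamma(K(v,\tau))\ge\frac12\sum_i\log P(\tau_i)-A\omega^Ae^{-3t^2/4}\sum_i\epsilon_i^2.\tag9$$
*In particular, if all $\tau_i=t$, then $\gamma(K)\ge Q(t)$. Equality holds in this case only if the $v_i$ form an orthonormal basis together with its negatives.*

*Proof.* For $s\ge t$, solve
$$y_i'(s)=s\Big(\frac1{y_i}+4\big(m(s)-m(y_i)\big)\Big),\qquad y_i(t)=\tau_i.$$
The difference $g_i=y_i-s$ satisfies $g_i'=-g_i/y_i+4s(m(s)-m(y_i))$. The first term can only reduce $|g_i|$. As long as $|g_i|\le\frac12\min(1,s)$, we have
$$|m(s)-m(y_i)|\le C(1+1/s)^2e^{-2s^2/5}|g_i|.$$
Gronwall's inequality gives $|g_i(s)|\le C\omega^C|\epsilon_i|$. If $A$ is large enough, the solution therefore stays in this region for all $s\ge t$, and
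$$\int_t^\infty2s\big(m(y_i)-m(s)\big)^2ds\le A\omega^Ae^{-3t^2/4}\epsilon_i^2.\tag{10}$$

Consider the continuous function
$$H(s)=\min_v\log\gamma(K(v,y(s)))-\frac12\sum_i\log P(y_i(s)).$$
Freeze a minimizing $v$ at time $s$ and apply (7) with $b=m(s)$. The upper right Dini derivative of $H$ satisfies
$$D^+H(s)\le\sum_i\big(\mu_i-m(y_i)\big)y_i'\le2s\sum_i\big(m(y_i)-m(s)\big)^2.$$
Since $H(s)\to0$ as $s\to\infty$, integration and (10) prove (9).

Suppose now that all $\tau_i=t$ and $\gamma(K)=Q(t)$. Then $v$ is a minimizer. The ratio $\gamma(K)/Q$, as a function of the common threshold, has a minimum at $t$, so $\sum_i(\mu_i-m(t))=0$. Hence (7) is an equality for $b=m(t)$, and so is every inequality in its proof.

By the equality case of Lemma 1, each $Y_i$ is a standard normal variable conditioned on $[-t,t]$. Thus $\mu_i=m(t)$, and $K$ has a facet with outer normal $-v_i$. So $-v_i$ is one of the $v_j$. Equality in (8) gives $\sum_jv_jv_j^T=2I$, and hence $\sum_j\langle v_i,v_j\rangle^2=2$. All the remaining vectors are therefore orthogonal to $v_i$. ∎

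We will use Lemma 3 in the following linearized forms.

**Lemma 4.** *There are absolute constants $B\ge1$ and $t_0$ such that the following hold for large $d$. Let $\tau_i=t+\epsilon_i$ be real, let $F=\gamma(K(v,\tau))$, and evaluate $Q$ and $Q'$ at $t$.*

*(a) For $t>0$,*
$$F\ge Q+Q'\operatorname{av}\epsilon_i-n^2\sqrt Q\,\operatorname{av}\epsilon_i^2.$$

*(b) For $t\ge t_0$ and $\max_i|\epsilon_i|\le1/t$,*
$$F\ge Q+Q'\operatorname{av}(\epsilon_i-Bt\epsilon_i^2).$$

*(c) For $t\ge t_0$,*
$$F\ge Q+Q'\operatorname{av}\max\{\epsilon_i-2Bt\epsilon_i^2,\,-2B/t\}-\sum_i\bar\Phi(\tau_i)\min\{1,t^2\epsilon_i^2\}.$$

*Proof.* In the range of Lemma 3, Taylor's formula and $e^x\ge1+x$ give
$$F\ge Q\Big(1+m\sum_i\epsilon_i-C\sqrt n\,\omega^C\sum_i\epsilon_i^2\Big).$$
Outside that range, the right side is negative if $C$ is large enough, so the inequality always holds. Since $\omega P\le2$, the product $\omega^C\sqrt Q$ is bounded for large $d$. This proves (a).

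For large $t$, we have $|m'|\le Ctm(t)$ on $[t-1/t,t+1/t]$, and $e^{-3t^2/4}\le m(t)$. The same expansion of (9) proves (b).

For (c), apply (b) to the values $\hat\epsilon_i$ obtained by clipping $\epsilon_i$ to $[-1/t,1/t]$. Restoring a constraint with $\epsilon_i<-1/t$ removes measure at most $\bar\Phi(\tau_i)$, and restoring any other constraint removes nothing. Finally, $\hat\epsilon_i-Bt\hat\epsilon_i^2$ is at least each of the two terms in the maximum. ∎

## 4 Squared-Error Distortions

Fix $R>0$ and a codebook with nonzero centers $u_i=R\rho_iv_i$, where $\rho_i>0$ and $\|v_i\|=1$. Put
$$f(x)=\max_i\big(\langle x,u_i\rangle-\|u_i\|^2/2\big),$$
so that $\min_i\|x-u_i\|^2=\|x\|^2-2f(x)$. For a parameter $T>0$, define
$$\tau_i(t)=\frac{t-T/2}{\rho_i}+\frac{T\rho_i}2,\qquad F_T(t)=\gamma(K(v,\tau(t))).\tag{11}$$
Then $F_R(t)=\Pr(f(X)\le Rt-R^2/2)$. For the codebook $U_R$, this probability is $Q(t)$. Therefore
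$$\delta_2(U)-\delta_2(U_R)=2R\int_{-\infty}^\infty\big(F_R(t)-Q(t)\big)\,dt.\tag{12}$$

We measure the deviation of the $i$th norm by $\xi_i=\Lambda(1/\rho_i-1)$. In terms of it,
$$\epsilon_i:=\tau_i(t)-t=\frac{(t-T)\xi_i}\Lambda+\frac{T\rho_i\xi_i^2}{2\Lambda^2}.\tag{13}$$
Call $i$ *near* if $|\xi_i|\le1$, and *far* otherwise. Let $\tilde\xi_i=\xi_i$ for near indices and $\tilde\xi_i=0$ for far ones. Put
$$w_i=\min(\xi_i^2,1),\qquad V=\operatorname{av}w_i,$$
$$\Delta_T(t)=F_T(t)-Q(t)-\frac{t-T}\Lambda\,Q'(t)\operatorname{av}\tilde\xi_i.$$
The last term of $\Delta_T$ will integrate to zero for the right choice of $R$. The next lemma includes an exponential weight for use in Section 5.

**Lemma 5.** *Let $\eta=1/(20B)$. For all sufficiently large $d$, all $T$ with $|T-\Lambda|\le\eta/4$, and all $\kappa\in[0,1]$,*
$$\int_0^\infty\Delta_T(t)\,e^{\kappa(t-T)}dt\ge\frac{\eta V}{4\Lambda}.$$

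*Proof.* We split the integral into three ranges. All estimates are uniform in the codebook.

*Typical levels: $|t-T|\le\eta$.* We claim that
$$\epsilon_i\ge\epsilon_i':=\frac{(t-T)\tilde\xi_i+\eta w_i}\Lambda.$$
For near indices, this follows from (13), since $T\rho_i/\Lambda\to1$. For far indices, $\rho_i\xi_i=\xi_i/(1+\xi_i/\Lambda)$ has absolute value at least $\Lambda/(\Lambda+1)$. So (13) gives $\epsilon_i\ge|\xi_i|(1/3-\eta)/\Lambda\ge\eta/\Lambda$, which proves the claim.

Moreover, $|\epsilon_i'|\le2\eta\sqrt{w_i}/\Lambda\le1/t$, and $Bt\,\epsilon_i'^2\le\eta w_i/(2\Lambda)$. Lowering the thresholds to $t+\epsilon_i'$ and applying Lemma 4(b) gives
$$\Delta_T(t)\ge\frac{\eta V}{2\Lambda}\,Q'(t).$$
By (4), the integral of $Q'$ over this range tends to one. The range thus contributes at least $\eta V/(3\Lambda)$.

*Low levels: $0<t<T-\eta$.* Here $Q(t)\le Q(\Lambda-\eta/2)$, which is negligible, and the exponential weight is at most one.

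If some index is far, then $V\ge1/n$, and we use the trivial bound $\Delta_T\ge-Q-2Q'$. If all indices are near, then $(t-T)\xi_i/\Lambda\le\epsilon_i$ and $|\epsilon_i|\le3|\xi_i|$. Lemma 4(a) then gives $\Delta_T\ge-9n^2\sqrt Q\,V$. In both cases, the range contributes at least $-o(1)V/\Lambda$.

*High levels: $t=T+y$ with $y>\eta$.* The arithmetic–geometric mean inequality in (11) gives $\tau_i\ge\sqrt{T^2+2Ty}$, whatever the norm of $u_i$. Hence
$$n\bar\Phi(\tau_i)\le e^{(\Lambda^2-T^2)/2-Ty}\le e^{-\Lambda y/2}.$$
By (4), we also have $Q'(t)\le e^{-\Lambda y/2}$. For near indices, $|\epsilon_i|\le(1+y)|\xi_i|/\Lambda$.

Apply Lemma 4(c), using the first term of the maximum for near indices and the second for far ones. This gives
$$\Delta_T(t)\ge-C(1+y)^4e^{-\Lambda y/2}\,V.$$
The range contributes at least $-Ce^{-\eta\Lambda/3}V=-o(1)V/\Lambda$. Adding the three contributions proves the lemma. ∎

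We set $w_i=1$ when $u_i=0$, which makes $V$ a continuous function of the codebook. We can now state the main result.

**Theorem 1.** *There is an absolute constant $d_0$ such that the following holds for $d\ge d_0$. Let $R=\mathrm E\max_j|X_j|$. Every codebook $U$ of $2d$ points in $\mathbb R^d$ satisfies*
$$\delta_2(U)\ge d-R^2+\frac\eta4V.\tag{14}$$
*The minimum distortion is $d-R^2$. It is attained exactly by the rotations of $U_R$, up to relabeling.*

*Proof.* We have $\delta_2(U_R)=d-2R\,\mathrm EM+R^2=d-R^2$. By continuity, it suffices to prove (14) for nonzero centers.

The integrand of (12) is nonnegative for $t\le0$, and $\int_0^\infty(t-R)Q'(t)\,dt=0$. Since $R=\Lambda+o(1)$, Lemma 5 with $T=R$ and $\kappa=0$ yields
$$\delta_2(U)-\delta_2(U_R)\ge2R\int_0^\infty\Delta_R(t)\,dt\ge\frac\eta4V.$$

If $U$ is optimal, then $V=0$, so all centers have norm $R$. Lemma 3 gives $F_R\ge Q$, and (12) forces equality for every $t>0$. The equality case of Lemma 3 identifies $U$. ∎

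**Example 1.** Let $X^{(\ell)}=X+N_\ell$ for $\ell=1,\dots,L$, where the noises $N_\ell\sim\mathcal N(0,s_\ell^2I)$ are independent of each other and of $X$. In (2), $\bar X$ is Gaussian with covariance $\varsigma^2I$, where $\varsigma^2=1+c_1^{-2}\sum_\ell\lambda_\ell^2s_\ell^2$. For $d\ge d_0$, the optimal $2d$ common centers are thus $\pm\varsigma Re_j$, up to rotation. The minimum cost is $c_2+c_1\varsigma^2(d-R^2)$.

**Example 2.** Some restriction on $d$ is necessary in (14). Let $d=2$, so that $R=2/\sqrt\pi$, and take the centers $\pm R(1+h)e_1$ and $\pm R(1-h)e_2$. The sets $K$ are rectangles, and expanding (12) gives
$$\delta_2(U)-\delta_2(U_R)=Rh^2\Big(R-\int_0^\infty(t+2m)(t-R)^2Q'\,dt\Big)+o(h^2).$$
The integral is $\mathrm E[M(M-R)^2]+8\int_0^\infty(t-R)^2\phi^2\,dt$, and each of these two terms equals $1/\sqrt\pi$. So the quadratic term vanishes, although $V$ is of order $h^2$.

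## 5 Distortions with Smaller Powers of Errors

For $0<r<2$, identity (12) is not available. We use instead the representation
$$z^{r/2}=c_r\int_0^\infty(1-e^{-\beta z/2})\,\beta^{-1-r/2}d\beta\qquad(z\ge0),$$
where $c_r>0$. Throughout this section, $|R-\Lambda|\le1$ and
$$\alpha=\sqrt{1+\beta},\qquad T=\alpha R,\qquad\kappa=\frac{\beta R}\alpha,\qquad s=\frac{Rt}\alpha-\frac{R^2}2.$$
Rescaling the Gaussian density gives
$$\mathrm E\,e^{-\beta\min_i\|X-u_i\|^2/2}=\alpha^{-d}\,\mathrm E\,e^{\beta f(X/\alpha)},\qquad\Pr(f(X/\alpha)\le s)=F_T(t).$$
With $d\pi(\beta)=\beta^{-r/2}\alpha^{-d-1}d\beta$, we obtain
$$\delta_r(U)-\delta_r(U_R)=c_rR\int_0^\infty\!\!\int_{-\infty}^\infty e^{\beta s}\big(F_T(t)-Q(t)\big)\,dt\,d\pi(\beta).\tag{15}$$
Note that $e^{\beta s}=e^{\beta R^2/2}e^{\kappa(t-T)}$.

We split the outer integral at $\beta_0=d^{-1/2}$. Uniformly in $r$, and for every fixed $C$,
$$N:=\pi((0,\beta_0])\ge\frac1{ed},\qquad\int_{\beta_0}^\infty(\alpha n)^C\,d\pi\ \text{ is negligible}.\tag{16}$$
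For $\beta>\beta_0$, polynomial bounds on the inner integral will therefore suffice.

**Lemma 6.** *For large $d$ and $\beta>\beta_0$,*
$$\int_0^\infty e^{\beta s}|t-T|\,Q'(t)\,dt\le(\alpha n)^C,\qquad\int_0^\infty e^{\beta s}\Delta_T(t)\,dt\ge-(\alpha n)^CV.$$

*Proof.* Since $\kappa^2\le\beta R^2$, completing the square gives
$$e^{\beta s}\phi(t)\le\phi(t-\kappa).\tag{17}$$
Together with $Q'\le n\phi$ and $\kappa\le\alpha R$, this proves the first bound.

For the second, suppose first that some index is far, so that $V\ge1/n$. We have $F_T-Q\ge-\sum_i\bar\Phi(\tau_i)$, and
$$\int_{-\infty}^\infty e^{\beta s}\bar\Phi(\tau_i)\,dt=\frac\alpha{R\beta}\,\mathrm E\,e^{\beta(\langle X,u_i\rangle/\alpha-\|u_i\|^2/2)}\le\frac\alpha{R\beta}.$$
Combined with the first bound, this proves the claim.

Suppose now that all indices are near. Then $\rho_i\in[1/2,2]$ and $|\epsilon_i|\le C(\alpha+t)|\xi_i|$. For $t\le T/2$, we have $e^{\beta s}\le1$, and Lemma 4(a) gives $\Delta_T\ge-Cn^2(\alpha+t)^2V$. For $t>T/2$, Lemma 4(c) gives
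$$\Delta_T(t)\ge-Cn(\alpha+t)^4\,V\Big(\phi(t)+\sum_i\bar\Phi(\tau_i)\Big).$$
In this range, $\tau_i>0$ and $s=\|u_i\|\tau_i/\alpha-\|u_i\|^2/2$. As in (17), it follows that
$$e^{\beta s}\bar\Phi(\tau_i)\le e^{-(\tau_i-\rho_i\kappa)^2/2}.$$
Since $\tau_i$ is affine in $t$ with slope in $[1/2,2]$, integration proves the claim. ∎

It remains to choose $R$ so that the linear term disappears. Define the continuous function
$$J(R)=\int_0^\infty\!\!\int_0^\infty e^{\beta s}(t-T)\,Q'(t)\,dt\,d\pi(\beta).$$
For $\beta\le\beta_0$, the quantities $T-R$, $\kappa$ and $\beta R^2$ tend to zero uniformly. By (4), the inner integral is then
$$e^{\beta R^2/2}\,\mathrm E\big[(M-T)e^{\kappa(M-T)}\big]=\Lambda-R+o(1).$$
By (16) and Lemma 6, $J(R)=N(\Lambda-R+o(1))$, uniformly in $r$ and $R$. Hence $J$ has a zero $R_r=\Lambda+o(1)$.

**Theorem 2.** *There is an absolute constant $d_0$ such that, for $d\ge d_0$ and $0<r<2$, the codebooks of $2d$ points that minimize $\delta_r$ are exactly the rotations of $U_{R_r}$, up to relabeling.*

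*Proof.* Take $R=R_r$ in (15) and discard the nonnegative contribution of $t\le0$. Since $J(R)=0$, we may replace $F_T-Q$ by $\Delta_T$. Apply Lemma 5 for $\beta\le\beta_0$ and Lemma 6 for $\beta>\beta_0$. By (16), for large $d$,
$$\delta_r(U)-\delta_r(U_R)\ge c_rRV\Big(\frac{\eta N}{4\Lambda}-\int_{\beta_0}^\infty(\alpha n)^Cd\pi\Big)\ge\frac{c_r\eta N}8\,V.$$
By continuity, this also holds when some centers are zero. Thus $U_R$ is optimal, and every optimal codebook has $V=0$. For such a codebook, Lemma 3 gives $F_T\ge Q$, and (15) forces equality. The equality case of Lemma 3 completes the proof. ∎

## 6 Conclusion

We have determined the optimal $2d$ cluster centers of an isotropic Gaussian source in all sufficiently large dimensions, for every power $0<r\le2$. For squared error, the result carries over to any number of noisy Gaussian observations with a common center.

Small dimensions and powers $r>2$ remain open. In every dimension $d\ge2$, Lemma 3 and (12) show that the cross-polytope minimizes the squared error among codebooks on a given sphere about the origin. Example 2 shows that removing this constraint in the plane will require more than a second-order argument.

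## References

[1] P. Zador, "Asymptotic quantization error of continuous signals and the quantization dimension," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[2] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[3] E. Koyuncu, "Quantizing multiple sources to a common cluster center: An asymptotic analysis," arXiv:2010.12546, 2020.

[4] J. C. Kieffer, "Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[5] B. A. Flury, "Principal points," *Biometrika*, vol. 77, 1990.

[6] Y. Gou and C. Long, "The optimal three-point quantizer of the standard Gaussian," arXiv:2611.36858, 2026.

[7] T. Tarpey, "Self-consistent patterns for symmetric multivariate distributions," *J. Classification*, vol. 15, 1998.

[8] A. Mulgund, "Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture," arXiv:2607.14087, 2026.

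[9] A. Mulgund, "Stochastic domination of Gaussian maxima by the regular simplex," arXiv:2609.28452, 2026.

[10] J. Jin, J. Li, H. Tan, and J. Wang, "A proof and some consequences of the spherical cap conjecture," arXiv:2612.06442, 2026.

[11] T. Berger, F. Jelinek, and J. K. Wolf, "Permutation codes for sources," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[12] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[13] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[14] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[15] M. Fradelizi and O. Guédon, "The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem," *Discrete Comput. Geom.*, vol. 31, 2004.

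[16] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, 1974.
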